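# The Price of a Lipschitz Actor: Sawtooth Estimation Error under Softmax Packet Selection in Dense Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $M$ nodes observes a Gaussian random walk with step variance $\sigma^2$ and tracks the walks of all other nodes. In every slot it forwards one cached packet to a uniformly chosen neighbor over a collision channel. Graph-neural actors choose packets by a softmax, and their transferability rests on Lipschitz bounds. We ask what such a bound costs in estimation error. We consider policies that ignore the values of the walks and whose logits are, up to a bounded term, $\beta$-Lipschitz in age$/M$. Here $\beta$ is bounded away from zero and $\beta=o(\log\log M)$. Put $P=(M/\beta)\log\log M$. For graphs sampled from a graphon bounded away from zero, we prove that (i) every such policy has long-run error at least $(\frac12-o(1))\sigma^2P$; (ii) if the graphon is constant, or the graph is redrawn in every slot, the linear logit makes the network oscillate, and over any fixed number of periods its error converges to a sawtooth of period $P$; and (iii) for redrawn graphs, the bound in (i) is attained. For redrawn graphs it follows that error $O(M)$ is achievable exactly when $\beta=\Omega(\log\log M)$.

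**Index Terms:** remote estimation, age of information, gossip, softmax policies, graphons, transferability

## 1. Introduction

In sensor networks and robot swarms, devices need current estimates of one another's states but can send only one packet at a time. Chen, NaderiAlizadeh, Ribeiro and Saeedi Bidokhti [1], [2] let a graph neural network score the available actions and draw one by a softmax. They prove that the action distribution transfers between graphs sampled from a common graphon. Such bounds are uniform in the network size when the inputs are bounded and the Lipschitz constants are fixed. How small can the estimation error be in that regime? Three difficulties arise: (i) the actor's inputs are ages produced by its own earlier actions; (ii) the softmax normalizer couples all sources; and (iii) a preference for fresh packets could starve many sources.

Regarding the first difficulty, the transferability results in [1]–[4] compare network outputs for given input signals. They do not determine the ages that the closed loop generates.

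Regarding the second, the age of gossip is well studied when transmissions do not depend on cache contents [5]–[7]. On the complete graph, Yates's logarithmic law [5] gives age of order $M\log M$ when $M$ sources share the links equally. Kaswan and Ulukus [8] reach $O(M)$ by network coding.

Regarding the third, strict priority for the newest packet is known to be effective for a single source [9], [10], as is age-aware channel access [11]. To our knowledge, no sharp result is available for a soft preference among many competing sources.

In this work we find the cost of a Lipschitz preference, including its constant. Throughout, receivers are uniform, policies are oblivious to the process values, and the graphon is bounded away from zero. With $\beta$ and $P$ as in the abstract, the contributions are:

1. **A lower bound for the whole class.** In any window of $P$ slots, the mean age asymptotically dominates a shifted sawtooth of height $P$. This holds on fixed and on redrawn graphs, even with centralized information.
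2. **Spontaneous oscillation.** On fixed Erdős–Rényi graphs and on redrawn graphs, the memoryless logit $-\beta\cdot\text{age}/M$ produces that sawtooth for any fixed number of periods.
3. **The optimum.** On redrawn graphs, the best long-run error in the class is $(1+o(1))\,\sigma^2M\log\log M/(2\beta)$. In particular, no fixed Lipschitz constant gives error $O(M)$.

The oscillation resembles successive selective sweeps in population genetics [12], with timestamps in the role of fitness.

## 2. System Model

We use the sources, caches and collision rule of [1], [2]. Node $s$ observes a random walk $\zeta^{(s)}_k$ with $\zeta_0^{(s)}=0$ and $\mathcal N(0,\sigma^2)$ steps, all independent. Node $j$ keeps the newest sample of each source $s$ that it has received and uses it as its estimate. We call $(j,s)$ an *entry*. Its timestamp is $\tau_{js}(k)$ and its age is $h_{js}(k)=k-\tau_{js}(k)$, with $\tau_{js}(0)=0$ and $\tau_{ss}(k)=k$. Define

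$$H(k)=\frac1{M^2}\sum_{j,s}h_{js}(k),\qquad \mathrm{err}(k)=\frac1{M^2}\sum_{j,s}\Big(\zeta^{(s)}_k-\zeta^{(s)}_{\tau_{js}(k)}\Big)^2 .$$

Let $L_K=\frac1K\sum_{k=1}^K\mathbb E\,\mathrm{err}(k)$. Its limit in $K$ is the average sum of estimation errors (ASEE) of [1].

**Links.** In every slot, each node sends one cached packet to a uniformly random neighbor, if it has any. Transmissions fail if they share a receiver or cross an edge in opposite directions. The sets of successful links are i.i.d. over slots and independent of the packet choices. Each node sends and receives at most one packet per slot.

Let $p_{ij}$ be the probability of a successful link from $i$ to $j$, and let $J$ be the all-ones matrix. The links are *dense* if, for constants $C_0,c_0>0$ and some $c\in[c_0,1]$,

$$p_{ij}\le \frac{C_0}{M},\qquad p\ge\frac cMJ+\Delta\ \text{ entrywise},\qquad \|\Delta\|_{\rm op}\le M^{-1/3}.\tag{1}$$

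They are *balanced* if moreover $p=\frac cMJ+\Delta$ and each row sum of $\Delta$ has modulus at most $M^{-1/3}$. They are *exchangeable* if their law is invariant under relabeling the nodes.

Let $W\ge w_0>0$ be a graphon, and let $\Xi$ be the adjacency matrix of a graph sampled from it. With high probability (w.h.p.), all degrees $d_i$ exceed $w_0M/2$. By the matrix Bernstein inequality [13], $\Xi$ is also within $O(\sqrt{M\log M})$ in operator norm of its mean given the node labels. This gives three examples.

* *One fixed sample* has dense links w.h.p., because $e^{-3/w_0}\Xi_{ij}/M\le p_{ij}\le2/(w_0M)$.
* *One fixed sample of a constant graphon* $W\equiv w$ has balanced links w.h.p., with $c=1/e$. Indeed, degree concentration gives
$$p_{ij}=\frac{\Xi_{ij}}{d_i}\Big(1-\frac1{d_j}\Big)\prod_{l\sim j,\,l\ne i}\Big(1-\frac1{d_l}\Big)=\frac{\Xi_{ij}}{ewM}\Big(1+O\big(\sqrt{\log M/M}\big)\Big).$$
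* *Redrawn graphs*, sampled with new labels in every slot, have exchangeable and balanced links. Here $p_{ij}=c/(M-1)$ for $i\ne j$.

**Policies.** Given the history $\mathcal F_k$, node $i$ picks its packet of source $s$ with probability $\pi_{is}(k)$, independently of the other nodes. Policies are oblivious: they do not use the values of the walks. Hence $\mathbb E\,\mathrm{err}(k)=\sigma^2\mathbb EH(k)$ [2, Lemma 1]. A policy is *$(\beta,B)$-regular* if always

$$\pi_{is}(k)\le\exp\Big(B+\frac\beta M\,|h_{is}(k)-h_{is'}(k)|\Big)\,\pi_{is'}(k).$$

This covers every softmax whose logits are a $\beta$-Lipschitz function of $h_{is}/M$ plus a term confined to an interval of length $B$. Both parts may depend on the node and on the entire history. The *linear policy* is $\pi_{is}\propto e^{-\beta h_{is}/M}$.

A node receives at most one packet per slot, so $H(k)\ge(M-1)/2$ for $k\ge M$. Ages must therefore be divided by at least order $M$ to form a bounded input signal. An actor with unbounded logits acting on raw ages can have $\beta$ of order $M$, and our lower bound does not apply to it.

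Unless stated otherwise, $B$ is fixed, $\beta=\beta_M$ satisfies $\inf_M\beta>0$ and $\beta=o(\log\log M)$, and $M\to\infty$. We write

$$\ell=\log M,\qquad T=M/\beta,\qquad P=T\log\ell .$$

Thus $P/M\to\infty$.

## 3. Fundamental Analysis

### 3.1. A lower bound for all regular policies

**Theorem 1 (sawtooth lower bound).** Let the links be dense and fix $\varepsilon>0$. Uniformly over $(\beta,B)$-regular policies and $k_0\ge0$, with probability $1-o(1)$ there is a $k_*\in[k_0,k_0+P)$ such that

$$H(k)\ge\big((k-k_*)\bmod P\big)-\varepsilon P\qquad\text{for all }k\in[k_0,k_0+P).$$

Consequently $\liminf_KL_K\ge(\frac12-o(1))\sigma^2P$. The same bound holds for $L_{\lfloor nP\rfloor}$, for each fixed integer $n\ge1$.

In particular, the mean age reaches $(1-o(1))P$ in each window w.h.p. A policy that holds the mean age steady therefore pays at least twice the bound on the average.

### 3.2. Oscillation of the linear policy

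**Theorem 2 (sawtooth limit).** Let the links be balanced and use the linear policy. For each fixed non-integer $t>0$,

$$\frac{\mathrm{err}(\lfloor tP\rfloor)}{\sigma^2P}\longrightarrow t-\lfloor t\rfloor\qquad\text{in }L^1 .$$

Hence $L_{\lfloor nP\rfloor}=(\frac12+o(1))\sigma^2P$ for each fixed integer $n\ge1$.

The intuition is as follows. A new sample needs about $\log M$ doublings to reach the network. It loses a constant factor of its weight every $T$ slots, so it must outweigh a typical cached packet by a factor of roughly $\log M$. This happens only when the caches have age about $T\log\log M$. New samples then flood the caches, raise the normalizers, and suppress their successors for another period. The limit does not depend on the success probability $c$.

### 3.3. The optimal error

Let $L^*(\beta)$ be the infimum of $\limsup_KL_K$ over $(\beta,B)$-regular policies.

**Theorem 3 (price of regularity).** If the links are balanced and exchangeable, then

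$$L^*(\beta)=(1+o(1))\,\frac{\sigma^2M\log\log M}{2\beta}.$$

The optimum is approached by decentralized policies that use only local ages and the slot number.

**Corollary 1 (threshold for linear error).** For such links and any sequence $\beta_M\ge0$, we have $L^*(\beta)=O(M)$ if and only if $\beta=\Omega(\log\log M)$.

For comparison, on these links the rule "always send your own sample" has error asymptotic to $\sigma^2M/c$. No policy with fixed $\beta$ and $B$ comes within a constant factor of it.

## 4. Proofs

An entry or packet is *$v$-fresh* if its timestamp is at least $v$. Let $X^v(k)$ be the indicator matrix of the $v$-fresh entries. It is nondecreasing in $k$, and $X^v(v)=\mathrm{Id}$ for $v\ge1$. Its row sums are $N_j(v,k)$, its column sums are $y_s(v,k)$, and their common average is $\bar N(v,k)$. Bars denote averages, and $\tilde O$ hides powers of $\ell$. For fixed $C,n,\varepsilon>0$,

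$$(1+C\ell^{1-\varepsilon}/M)^{nP}=M^{o(1)}.\tag{2}$$

### 4.1. Proof of Theorem 1

A node with a stale cache can strongly favor a new packet. We first show that few such nodes exist while the network is fresh.

**Lemma 1.** Let the links be dense. For each $\varepsilon>0$ there is a $\delta>0$ such that, for large $M$, any policy and any $1\le v\le t\le v+P$, the following holds with probability at least $1-M^{-3}$. If $\bar N(v,t)\ge\varepsilon M$, then at most $\sqrt M$ nodes have $N_j(v,t)<\delta M$.

*Proof.* Fix a set $U$ of $b=\lceil\sqrt M\rceil$ nodes, and put $N_U=\sum_{j\in U}N_j(v,t)$. Call a sender $i$ *weak* if $\sum_{j\in U}p_{ij}<cb/(2M)$. A weak sender has $(\Delta\mathbf 1_U)_i<-cb/(2M)$, while $\|\Delta\mathbf 1_U\|^2\le M^{-2/3}b$. So there are $O(M^{5/6})$ weak senders.

Call a source *popular* once it is $v$-fresh at $cb/(4C_0)$ or more nodes of $U$. Let $m$ count the picks during $[v,t)$ in which a non-weak sender chooses a $v$-fresh packet of a source that is not yet popular. At most $4C_0N_U/(cb)$ sources are popular at time $t$, so

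$$M\bar N(v,t)\le M+\frac{4C_0MN_U}{cb}+O(M^{5/6}P)+m.\tag{3}$$

Given the history and the current picks, each pick counted by $m$ creates a new $v$-fresh entry in $U$ with probability at least

$$\frac{cb}{2M}-\frac{C_0}{M}\cdot\frac{cb}{4C_0}=\frac{cb}{4M}.$$

The set $U$ gains at most $b$ entries per slot. By Azuma's inequality, $N_U\ge mcb/(4M)-\delta bM$ except with probability $\exp(-\delta^2M^2/(2P))$. A union bound over at most $M^b$ sets makes this hold for all $U$ with probability at least $1-M^{-3}$.

On that event, $N_U\le\delta bM$ implies $m\le8\delta M^2/c$. Then (3) gives $\bar N(v,t)\le(4C_0+8)\delta M/c+o(M)$, which is below $\varepsilon M$ for small $\delta$. ∎

Fix $\varepsilon<1/4$. We prove the theorem with $4\varepsilon$ in place of $\varepsilon$. Call $k$ a *peak* if $H(k)>(1-2\varepsilon)P$.

If $k$ is not a peak, Markov's inequality shows that at least $\varepsilon M^2$ entries have age at most $(1-\varepsilon)P$. By Lemma 1, outside an event of probability $M^{-3}$, all but $\sqrt M$ nodes then hold at least $\delta M$ such entries. This is trivial if $k\le(1-\varepsilon)P$. By regularity, these nodes pick any given packet of age at most $(1-\varepsilon)P$ with probability at most

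$$q'=e^B\ell^{1-\varepsilon}/(\delta M).$$

Fix $v\ge1$. Let $\rho_v$ be the earlier of $v+\lfloor(1-\varepsilon)P\rfloor$ and the first peak at or after $v$. The count $Y(k)=M\bar N(v,k\wedge\rho_v)$ satisfies $Y(v)=M$ and

$$\mathbb EY(k+1)\le(1+q')\,\mathbb EY(k)+\sqrt M+M^{-2}.$$

By (2), $\mathbb E\bar N(v,\rho_v)\le M^{1/2+o(1)}$. So w.h.p. $\bar N(v,\rho_v)\le\varepsilon M$ for all $O(1/\varepsilon)$ points $v$ of the grid $k_0+1+\lfloor\varepsilon P\rfloor\mathbb Z_{\ge0}$ in the window.

Let $k_*$ be the last peak in the window, or $k_0$ if there is none. Since $H$ rises by at most one per slot, $H(k)\ge P-(k_*-k)-2\varepsilon P$ for $k<k_*$.

For $k\ge k_*$, let $v$ be the first grid point at or after $\max\{k_*+1,\,k-(1-\varepsilon)P\}$. If $v>k$, then $k-k_*\le\varepsilon P+1$ and the claim is trivial. Otherwise $v\le k\le\rho_v$, and

$$H(k)\ge(1-\varepsilon)(k-v)\ge k-k_*-4\varepsilon P.$$

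Finally, a shifted sawtooth averages to $P/2+O(1)$ over the window. Summing over consecutive windows gives the bounds on $L_K$. ∎

### 4.2. The normalizers are nearly equal

In Sections 4.2–4.4 the links are balanced, the policy is linear, and time runs up to $K=\lfloor nP\rfloor$ with $n$ fixed. Put

$$x(u)=e^{u/T},\qquad S_i(k)=\sum_sx(\tau_{is}(k)),\qquad S(k)=\frac1M\sum_iS_i(k).$$

Then $x(tP)=\ell^t$ and $\pi_{is}=x(\tau_{is})/S_i$. Each $S_i$ is nondecreasing and at least $M$. Hence $\pi_{is}\le q:=\ell^n/M$, and $Kq=\tilde O(1)$. Let $c_i=\sum_jp_{ij}$ and $\chi_i=|c_iS/(cS_i)-1|$.

**Lemma 2.** Uniformly in $k\le K$,

$$\frac1M\,\mathbb E\sum_i(S_i-S)^2=\tilde O(M^{3/2}),\qquad\frac1M\,\mathbb E\sum_i\chi_i^2=\tilde O(M^{-1/2}).$$

*Proof.* We use the uniform smoothness method of [14]. For the Schatten 4-norm, random matrices with $\mathbb E[Z\mid Y]=0$ satisfy [14, Prop. 4.3], [15]

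$$\mathbb E\|Y+Z\|_4^2\le\mathbb E\|Y\|_4^2+3\,\mathbb E\|Z\|_4^2.\tag{4}$$

Fix $v\ge1$ and write $X=X^v$. For $k\ge v$, put $Q_{is}=X_{is}\pi_{is}$ and $\nu_s=\frac cM\sum_iQ_{is}\in[0,1]$. With $\circ$ the entrywise product,

$$\mathbb E[X(k+1)-X(k)\mid\mathcal F_k]=(J-X)\circ(p^{\mathsf T}Q)=(J-X)\operatorname{diag}(\nu)+(J-X)\circ(\Delta^{\mathsf T}Q).\tag{5}$$

The last term has Frobenius norm at most $\|\Delta\|_{\rm op}\|Q\|_F\le M^{-1/3}Mq=\tilde O(M^{-1/3})$.

Let $\Pi=\mathrm{Id}-J/M$ and $Y=\Pi X$. Since $\Pi J=0$,

$$Y(k+1)=Y(k)(\mathrm{Id}-\operatorname{diag}\nu)+\Pi\big[(J-X)\circ(\Delta^{\mathsf T}Q)\big]+\Pi\xi,$$

where $\xi$ is the centered increment of $X$. The increment $X(k+1)-X(k)$ has at most one nonzero entry per row. The fourth power of its 4-norm is therefore the sum of its squared column sums. Each column sum is dominated by a Binomial$(M,q)$ variable, so $\mathbb E\|\xi\|_4^2=\tilde O(M^{1/2})$.

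The factor $\mathrm{Id}-\operatorname{diag}\nu$ is a contraction. Iterating (4) and the triangle inequality gives

$$\big(\mathbb E\|Y(k)\|_4^2\big)^{1/2}\le\big(M^{1/2}+K\,\tilde O(M^{1/2})\big)^{1/2}+K\,\tilde O(M^{-1/3})=\tilde O(M^{3/4}).$$

Now $\frac1M\sum_i(N_i-\bar N)^2=\frac1M\|Y\mathbf 1\|^2\le\|Y\|_4^2$, and

$$S_i(k)=M+\sum_{v=1}^k\big(x(v)-x(v-1)\big)N_i(v,k).$$

Minkowski's inequality gives the first claim. The second follows from $S_i\ge M$ and $|c_i-c|\le M^{-1/3}$. ∎

### 4.3. Most sources get their share

Define

$$\gamma(k)=\sum_{u<k}\frac c{S(u)},\qquad r(u,k)=\frac{c\,x(u)}{S(k)}\le q,\qquad \kappa(u)=r(u,u),$$

and let $\Phi(u,t)=x(u)(\gamma(t)-\gamma(u))$. A packet with timestamp $u$ at node $i$ is delivered in slot $k$ with a probability within $q\chi_i$ of $r(u,k)$. Thus $e^{\Phi(u,t)}$ is its nominal growth factor.

**Lemma 3.** For each $\varepsilon>0$ there is a $\delta>0$ such that w.h.p. the following holds. For every positive multiple $v$ of $\lceil T\rceil$ and all $v\le u\le t\le K$, all but $\varepsilon M$ sources satisfy

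$$y_s(v,t)\ge\delta\max\big\{\bar N(v,t),\ \min(M,e^{\Phi(u,t)})\big\}.$$

*Proof.* The value $\gamma(t)$ is not known in advance. We guess it from a short list, which makes the relevant weights adapted.

Fix a large constant $A\ge1$ and a small constant $\eta=\eta(A)\le1/25$. Consider triples $(v,a,g)$, where $v$ is as in the statement, $a\in[0,K/M+1]$ is a multiple of $\ell^{-n}$, and $g\in[1,12\eta M]$ is a power of two. There are $\tilde O(1)$ triples. For one of them, put

$$\varphi(u,k)=e^{x(u)(a-\gamma(k))},\qquad\Gamma(k)=\sum_{u=v}^{k-1}\kappa(u)\varphi(u,u+1).$$

Let $R_j(k)$ be the sum of $\varphi(u,k)/g$ over all packets with timestamps $u\ge v$ delivered to $j$ before time $k$, counted with multiplicity. Let $\rho$ be the first $k\ge v$ at which one of the following $\mathcal F_k$-measurable conditions fails:

$$k<K,\qquad\gamma(k+1)\le a,\qquad\varphi(k,k+1)\le g,\qquad\Gamma(k+1)\le g,\qquad\bar R(k)\le3.$$

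All processes below start at $v$ and are stopped at $\rho$. Every term of $R_j$ then lies in $[1/g,1]$ and decreases with time.

*Step 1: error terms.* Let $Z_i=\varphi(u,k+1)/g$ if node $i$ picks a packet with timestamp $u\ge v$ in slot $k<\rho$, and let $Z_i=0$ otherwise. Given $\mathcal F_k$, the $Z_i\in[0,1]$ are independent, with means at most $q(R_i+1)$. Hence

$$\mathbb E\Big[\Big(\sum_iZ_i\Big)^2\,\Big|\,\mathcal F_k\Big]=\tilde O(1).\tag{6}$$

By (1), the term added to $R_j$ in one slot has conditional mean at most $4C_0q$. The sum of these $[0,1]$-valued terms has second moment at most $4C_0qK+(4C_0qK)^2$. So $\mathbb E\max_kR_j(k)^2=\tilde O(1)$. By Lemma 2 and Cauchy–Schwarz,

$$\Theta:=\sum_{v\le k<\rho}\theta_k,\qquad\theta_k:=\frac qM\sum_i\chi_i(k)\big(R_i(k)+1\big),$$

satisfies $\mathbb E\Theta=\tilde O(M^{-1/4})$.

*Step 2: an upper bound.* In one slot, each existing term of $R_j$ is multiplied by $e^{-r(u,k)}$. If its packet is still cached, it is copied with probability at most $r(u,k)+q\chi_j$. Using $(1+r)e^{-r}\le1$ and adding the nodes' own samples, we get

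$$\mathbb E[\bar R(k+1)-\bar R(k)\mid\mathcal F_k]\le\frac{\Gamma(k+1)-\Gamma(k)}g+\theta_k.$$

By (6), the martingale part has total variance $\tilde O(1/M)$. Doob's and Markov's inequalities give, with probability $1-\tilde O(M^{-1/4})$,

$$\bar R(k)\le2\quad\text{for all }k\le\rho.\tag{7}$$

*Step 3: a lower-tail bound.* We adapt the classical generating function of the Yule process [16]. Put $\psi=\log(1+A\varphi/g)$ and $f=1-e^{-\psi}$, and define

$$V_s(k)=\sum_{j\ne s:\ \tau_{js}(k)\ge v}\psi(\tau_{js}(k),k),\qquad I(k)=\sum_{u=v}^{k-1}\kappa(u)f(u,u+1),\qquad F_s=e^{I-V_s}.$$

Then $F_s(v)=1$. Since $f\le A\varphi/g$, we have $I\le A$.

Fix $s$ and $k<\rho$. Let $f_{is}=f(\tau_{is}(k),k+1)$ for $v$-fresh entries, including $i=s$, and let $f_{is}=0$ otherwise. Then $\sum_if_{is}\le1+V_s$. Put

$$m_s=\sum_ir(\tau_{is},k)f_{is}\le q(1+V_s).$$

Without deliveries, $I-V_s$ would rise by at most $e^qm_s$ in this slot, because

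$$\psi(u,k)-\psi(u,k+1)\le r(u,k)f(u,k)\le e^qr(u,k)f(u,k+1).$$

Deliveries have distinct receivers, so they multiply $F_s$ by $\prod_i(1-b_i)$. Here $0\le b_i\le f_{is}$, and $b_i=0$ unless $i$ delivers source $s$.

Suppose that $i$ delivers a $v$-fresh packet of $s$ to $j\ne s$. Let $\psi_i$ and $\psi_j$ be the values of $\psi(\cdot,k+1)$ at their two timestamps, with $\psi_j=0$ if the entry of $j$ is not $v$-fresh. Since $\psi$ is nondecreasing in the timestamp,

$$b_i=1-e^{-(\psi_i-\psi_j)_+}\ge f_{is}-\psi_j.$$

For $j=s$ we use $b_i=0\ge f_{is}-1$.

Let $n_s=\sum_ic_iX^v_{is}\pi_{is}$ be the conditional mean number of $v$-fresh deliveries of $s$. Below, $C$ denotes constants that depend only on $C_0$ and $c_0$. From $p_{ij}\le C_0/M$ and $c_i\ge c/2$,

$$\sum_i\mathbb E[b_i\mid\mathcal F_k]\ge m_s-q\sum_i\chi_if_{is}-\frac{Cn_s(1+V_s)}M .$$

Independence of the picks gives $\sum_{i<i'}\mathbb E[b_ib_{i'}\mid\mathcal F_k]\le q^2(1+V_s)^2$. We combine these bounds with

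$$\prod_i(1-b_i)\le1-\sum_ib_i+\sum_{i<i'}b_ib_{i'},\qquad e^{e^qm}(1-m)\le e^{2qm}\le1+2qm\,e^{2qm}.$$

The conditional mean increment of $F_s$ is then at most

$$F_se^{2q(1+V_s)}\Big[3q^2(1+V_s)^2+q\sum_i\chi_if_{is}+\frac{Cn_s(1+V_s)}M\Big]\le Ce^A\Big[q^2+q\sum_i\chi_if_{is}+\frac{n_s}M\Big].$$

The last step uses the boundedness of $(1+V)^2e^{-V/2}$.

Let $D(k)$ be the number of $v$-fresh deliveries so far, divided by $M$. Its conditional mean increment is $\frac1M\sum_sn_s$, and $D\le g\bar R$. Also $\sum_sf_{is}\le A(R_i+1)$. Averaging over $s$ shows that $\bar F-Ce^AD/M$ has drift at most $Ce^A(q^2+A\theta_k)$.

Since $b_i\le AZ_i$, and $D$ rises by at most one per slot, (6) shows that the martingale part has total variance $\tilde O(1/M)$. On the event (7), $D/M\le24\eta$. Choose $\eta$ with $24Ce^A\eta\le\frac12$. Then, with probability $1-\tilde O(M^{-1/4})$,

$$\bar F(k)\le2\quad\text{for all }k\le\rho.\tag{8}$$

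By a union bound, (7) and (8) hold w.h.p. for all triples.

*Step 4: choosing the triple.* The rest is deterministic. Given $v\le t$, put

$$\omega_u=e^{x(u)(\gamma(t)-\gamma(u+1))},\qquad G(u,t)=1+\sum_{u'=u}^{t-1}\kappa(u')\omega_{u'},\qquad G=G(v,t).$$

We have $\omega_u\le e^{\Phi(u+1,t)}$ and $e^{\Phi(u,t)}=e^{\kappa(u)}\omega_u\le\omega_u+2\kappa(u)\omega_u$. Backward induction gives

$$e^{\Phi(u,t)}\le2G(u,t)\le2G,\qquad\omega_u\le2G(u+1,t).\tag{9}$$

Suppose first that $G\le\eta M$. Choose $a\in[\gamma(t),\gamma(t)+\ell^{-n})$ and $g\in[6G,12G)$. Then $\varphi(u,u+1)\le e\omega_u\le g$ for $v\le u<t$, and $\Gamma(t)\le eG\le g$. Together with (7), this shows $t\le\rho$ and

$$\bar N(v,t)\le1+g\bar R(t)\le25G.$$

Put $\lambda=A/g$. By (9) and $z\ge\log(1+z)$,

$$I(t)\ge\sum_{u=v}^{t-1}\frac{\lambda\kappa(u)\omega_u}{1+\lambda\omega_u}\ge\frac12\sum_{u=v}^{t-1}\log\frac{1+\lambda G(u,t)}{1+\lambda G(u+1,t)}=\frac12\log\frac{1+\lambda G}{1+\lambda}.$$

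If $g\ge A$, this gives $e^{I(t)}\ge\sqrt{A/24}$. Since $\varphi(u,t)\le e$, a source with $y_s\le g/A$ has $V_s(t)\le e$. By (8), such sources form a fraction at most $2e^e\sqrt{24/A}$, which is below $\varepsilon$ for large $A$. If $g<A$ there are no such sources, because $y_s\ge1$. So all but $\varepsilon M$ sources have $y_s(v,t)\ge6G/A$.

If $G>\eta M$, apply this at the last time $t'<t$ with $G(v,t')\le\eta M$. Since $G(v,\cdot)$ starts at one and at most doubles per slot, $G(v,t')\ge\eta M/2$. Hence all but $\varepsilon M$ sources have $y_s(v,t)\ge y_s(v,t')\ge3\eta M/A$.

In both cases these sources satisfy $y_s\ge(3\eta/A)\min(M,G)$, while $\bar N\le\min(M,G)/\eta$. With (9), the lemma follows for $\delta=3\eta^2/A$. ∎

### 4.4. Proof of Theorem 2

We prove the following by induction on $m\ge0$.

> $(\mathrm C_m)$ For every $\varepsilon>0$, the fraction of entries with timestamp below $(m-\varepsilon)P$ at time $\lceil(m+\varepsilon)P\rceil$ tends to zero in probability.

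The case $m=0$ is trivial. Assume $(\mathrm C_m)$, take $n=m+2$, and fix $\varepsilon<1/10$. Put

$$k_0=\lceil(m+\varepsilon)P\rceil,\qquad k_2=\lceil(m+1+3\varepsilon)P\rceil,\qquad k_3=\lceil(m+1+4\varepsilon)P\rceil .$$

Let $k_1$ be a multiple of $\lceil T\rceil$ in $[(m+1-3\varepsilon)P,\,(m+1-2\varepsilon)P]$.

*Step 1: samples taken in $[k_0,k_1)$ do not spread.* By $(\mathrm C_m)$, the $\mathcal F_{k_0}$-measurable event $\Omega=\{S(k_0)\ge M\ell^{m-\varepsilon}/2\}$ holds w.h.p. On $\Omega$, at any time $k\ge k_0$, a node with $S_i\ge S/2$ picks a given packet with timestamp below $k_1$ with probability at most $q''=4\ell^{1-\varepsilon}/M$. By Lemma 2, the expected number of other nodes is $\tilde O(\sqrt M)$.

Let $Y(k)$ count the deliveries of packets with timestamps in $[k_0,k_1)$ before time $k$. Then

$$\mathbb E[Y(k+1);\Omega]\le(1+q'')\,\mathbb E[Y(k);\Omega]+q''M+\tilde O(\sqrt M).$$

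By (2), $\mathbb E[Y(K);\Omega]\le M^{3/2+o(1)}$. So $Y(K)\le M^{7/4}$ w.h.p. Together with $(\mathrm C_m)$, this gives, w.h.p.,

$$|H(k)-(k-mP)|\le2\varepsilon P\qquad\text{for }k_0\le k<k_1.\tag{10}$$

It also shows that during $[k_1,K]$, the entries that are not $k_1$-fresh contribute at most $S_0:=2M\ell^{m+\varepsilon}$ to $S$.

*Step 2: later samples take over the normalizer.* Let $X=X^{k_1}$ and $w_s=\sum_iX_{is}\,x(\tau_{is})$. The average $\bar w$ is the contribution of the $k_1$-fresh entries to $S$, and it is nondecreasing in time.

Suppose that $\bar w(k_2)<S_0$. Then $S\le2S_0$ up to time $k_2$. For $u=\lceil(m+1+2\varepsilon)P\rceil$ we obtain

$$\Phi(u,k_2)\ge\frac{c\,\ell^{1+\varepsilon}(\varepsilon P-1)}{4M}\ge\ell .$$

By Lemma 3, half of the sources then have $y_s(k_1,k_2)\ge\delta M$. Thus $\bar w(k_2)\ge\delta M\ell^{m+1-3\varepsilon}/2>S_0$, a contradiction. So w.h.p. $\bar w\ge S/2$ throughout $[k_2,K]$.

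*Step 3: almost all entries are refreshed.* Let $z_s(k)=1-y_s(k_1,k)/M$. By (5), the conditional mean number of entries that become $k_1$-fresh in slot $k\in[k_2,k_3)$ is at least

$$\frac cS\sum_sz_sw_s-\frac1M\sum_i|S_i-S|-\tilde O(M^{2/3}).\tag{11}$$

The middle term accounts for replacing each $S_i$ by $S$. By Lemma 2, its mean is $\tilde O(M^{3/4})$.

Fix $\varepsilon'>0$, and take $\delta$ from Lemma 3 for $\varepsilon'$. For each multiple $v\in[k_1,k]$ of $\lceil T\rceil$, that lemma gives

$$\sum_sz_s\,y_s(v,k)\ge\delta M(\bar z-\varepsilon')_+\,\bar N(v,k).$$

Rounding timestamps down to multiples of $\lceil T\rceil$ lowers $w_s$ by a factor of at most $e^2$. It turns $w_s$ into a nonnegative combination of these $y_s(v,k)$, with coefficients independent of $s$. Hence, w.h.p.,

$$\sum_sz_sw_s\ge\delta e^{-2}M(\bar z-\varepsilon')_+\,\bar w\ge\tfrac12\delta e^{-2}M(\bar z-\varepsilon')_+\,S.$$

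Substitute this into (11) and take expectations. For a constant $\delta'>0$, uniformly in $k$,

$$\mathbb E\bar z(k+1)\le\mathbb E\bar z(k)-\frac{\delta'}M\big(\mathbb E\bar z(k)-\varepsilon'-o(1)\big).$$

Since $(k_3-k_2)/M\to\infty$, we get $\mathbb E\bar z(k_3)\le\varepsilon'+o(1)$. As $\varepsilon'$ is arbitrary, this proves $(\mathrm C_{m+1})$ with $4\varepsilon$ in place of $\varepsilon$, and completes the induction.

By (10), $H(\lfloor tP\rfloor)/P\to t-\lfloor t\rfloor$ in probability. The convergence holds in $L^1$ because $H(k)\le k$. Given the timestamps, $\mathrm{err}(k)$ is an average of $M$ independent terms, one per source. Its conditional mean is $\sigma^2H(k)$ and its conditional variance is at most $3\sigma^4k^2/M$. This proves the limit for $\mathrm{err}$, and bounded convergence gives the statement about $L_{\lfloor nP\rfloor}$. ∎

### 4.5. Proofs of Theorem 3 and Corollary 1

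The lower bound is Theorem 1. For the upper bound, fix $\varepsilon\in(0,1)$, put $K_0=\lceil(1+\varepsilon)P\rceil$, and use

$$\pi_{is}(k)\propto\exp\Big(-\frac\beta M\min\{h_{is}(k),\ k\bmod K_0\}\Big).$$

This policy is $(\beta,0)$-regular. In the epoch that starts at $mK_0$, consider the truncated timestamps $(\tau_{js}-mK_0)_+$. Whatever the past, they evolve exactly as the timestamps of the linear policy do from time zero.

By $(\mathrm C_1)$ and exchangeability, each entry ends the epoch with age at most $2\varepsilon P+1$, except with conditional probability at most some $\alpha=o(1)$. Its expected age $a_m$ at time $mK_0$ therefore satisfies

$$a_0=0,\qquad a_{m+1}\le2\varepsilon P+1+\alpha(a_m+K_0).$$

For large $M$ this gives $a_m\le3\varepsilon P$ for all $m$. Hence $\limsup_KL_K\le\sigma^2(3\varepsilon P+K_0/2)$. Letting $\varepsilon\to0$ proves Theorem 3. ∎

For the corollary, note that $L^*$ is nonincreasing in $\beta$. If $\beta/\log\ell\to0$ along a subsequence, Theorem 3 with $\max(\beta,1)$ gives $L^*/M\to\infty$ along it.

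Conversely, every sufficiently small $\eta>0$ satisfies $L^*(\eta\log\ell)\le\sigma^2M/\eta$ for all large $M$. Otherwise we could choose violations with $\eta_j\downarrow0$, $M_j\uparrow\infty$ and $\eta_j\log\log M_j\ge1$. These would contradict Theorem 3, since $P=M_j/\eta_j$ along that sequence. Monotonicity in $\beta$ finishes the proof. ∎

## 5. Conclusion

For oblivious packet selection with uniform receivers and dense links, a fixed Lipschitz constant in the normalized age forces error of order at least $M\log\log M$. On redrawn graphs the exact coefficient is $\sigma^2/(2\beta)$, and attaining it requires the whole network to oscillate.

Theorem 2 covers a fixed number of periods and does not identify the stationary behavior of the linear policy, which is why Theorem 3 uses the slot number. On a fixed sample of a general graphon we prove only the lower bound. Learned receiver choices, silence and value-dependent policies are not covered. All results are asymptotic and make no prediction for the networks of at most 50 nodes tested in [1].
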